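# Local search for fixed rank convex quadratic maximization can be as slow as enumerating the zonotope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximizing a positive semidefinite quadratic form of rank $d$ in $n$ binary variables amounts to maximizing the Euclidean norm over a zonotope. Ferrez, Fukuda and Liebling asked about the length of a norm-increasing edge path from an extreme point to a local optimum. For every fixed $d\ge3$, we show that the shortest such path has worst case length $\Theta(n^{d-1})$, the order of the number of all extreme points. The lower bound holds for generators in general position with polynomially bounded integer entries, when every local optimum is global, and with high probability when the start is chosen by a random direction. If a step between extreme points may change $r\le n/(16d)$ variables, the answer is $\Theta((n/r)^{d-1})$. For generators of equal length we obtain $\Omega(n^{d/2})$, for even $d\ge4$ and infinitely many $n$. We also prove that greedy bit flipping, which may leave the extreme points, stops within $O(n^{d+2})$ steps.

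## 1 Introduction

The fixed rank convex quadratic maximization problem in zero-one variables (FRC 01QP) is

$$\max\ f(x)=\|Vx\|^2\qquad\text{subject to}\quad x\in\{0,1\}^n,$$

where $V$ is a $d\times n$ matrix and $d$ is fixed. An optimum is found among the $O(n^{d-1})$ extreme points of the zonotope $Z=V[0,1]^n$, so the problem is polynomially solvable [1]. It is W[1]-hard with $d$ as the parameter [5, 6].

Ferrez, Fukuda and Liebling [7] gave a practical algorithm for listing these extreme points. They also tested a heuristic that starts at the extreme point selected by a random direction and follows edges of $Z$ while the norm increases. Its paths averaged fewer than twenty edges, even on zonotopes with hundreds of thousands of extreme points. They concluded by asking for the length of a monotone path from a given extreme point to a local optimum, and for the expected behavior of randomized methods of this kind.

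The main purpose of this article is to settle the question of length in the worst case. For $d\ge3$ and $n\ge16d$ we construct a zonotope on which, with high probability over the random start, *every* monotone path to a local optimum has at least $(n/8d)^{d-1}$ edges. For fixed $d$, every pivot rule must therefore visit a constant fraction of all extreme points, even if it is randomized or knows the optimum in advance. In contrast, a path on a zonotope along which a linear function increases uses each generator at most once; see [3] for related bounds.

Exponential lower bounds valid for all pivot rules are known when the rank is unrestricted. Schäffer and Yannakakis [15] proved one for weighted max-cut, and Papp [13] gave explicit quadratic examples for each fixed flip radius. Long paths for more general functions on the cube appear in [8, 10]. These results do not keep the rank fixed as $n$ grows, and we know of no earlier superlinear bound for norm-increasing edge paths on zonotopes of fixed dimension. The nearest geometric result is that a planar section of a zonotope can have $\Theta(n^{d-1})$ vertices [14].

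Our construction borrows three ideas. A subsystem is made to repeat its work, as in the Klee–Minty cube and deformed products [11, 2]. The search is confined to a winding ridge, as in [10]. Finally, a zonotope with many equally good extreme points is perturbed, as in the hardness proof of [5]. The difficulty is to exclude all shortcuts while spending only one dimension on each factor of $n$.

Section 2 states the main theorem, and Sections 3 and 4 prove it. Section 4 also treats $\ell_p$ norms and generators of equal length. Section 5 gives the matching upper bound for larger neighborhoods and a polynomial bound for greedy bit flipping in fixed rank.

## 2 Zonotopes, norm-oriented graphs and monotone walks

### The norm-oriented graph

We write $v^j$ for the columns of $V$, called *generators*, and $(\cdot,\cdot)$ for the inner product. As in [7], we assume that no generator is zero and no two are parallel. The generators are in *general position* if any $d$ of them are linearly independent.

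Let $u\in\mathbb R^d$ be orthogonal to no generator. Define $x(u)\in\{0,1\}^n$ by setting $x(u)_j=1$ exactly when $(u,v^j)>0$. Then $x(u)$ is the unique maximizer of $(u,Vx)$ over $[0,1]^n$. We call the vectors $x(u)$ *extreme vectors*. The map $V$ sends them bijectively to the extreme points of $Z$, and an extreme point has no other preimage in the cube. Their number satisfies

$$f_0(Z)\le2\sum_{i=0}^{d-1}\binom{n-1}{i},\tag{2.1}$$

with equality in general position; see [4] and [7, Theorem 3.1]. Two extreme points are adjacent if and only if their extreme vectors differ in exactly one coordinate.

The *norm-oriented graph* directs each edge of $Z$ toward its endpoint of larger norm. A *sink* is an extreme point with no neighbor of larger norm.

**Lemma 2.1** *If $z=Vx$ is a sink, then $z$ is orthogonal to no generator and $x=x(z)$.*

**Proof.** For each neighbor $z'$, the inequality $\|z'\|\le\|z\|$ gives $(z,z'-z)\le-\frac12\|z'-z\|^2<0$. Thus $z$ is the unique maximizer of the linear function $(z,\cdot)$ over $Z$. ■

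### The main theorem

An *$r$-walk* is a sequence of integer vectors in which consecutive terms have $\ell_1$ distance at most $r$. It is *monotone* for a function if that function never decreases along it. Monotone $r$-walks for $f$ in $\{0,1\}^n$ include all directed paths of the norm-oriented graph. They also include all improving sequences that change at most $r$ variables at a time.

**Theorem 2.2** *Let $d\ge3$, $r\ge1$ and $n\ge16dr$. There is a $d\times n$ integer matrix $V$, with entries of absolute value $n^{O(d)}$, that has the following properties.*

1. *Its columns are in general position and sum to zero.*
2. *The norm-oriented graph has exactly two sinks. They are antipodal and globally optimal.*
3. *Let $u$ be uniform on the unit sphere. With probability at least $1-n^{-d}$, every monotone $r$-walk for $f$ in $\{0,1\}^n$ starting at $x(u)$ consists of extreme vectors, and needs at least*
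$$\left(\frac{n}{8dr}\right)^{d-1}$$
*steps to reach a sink.*

Since the columns sum to zero, $V(2x-\mathbf 1)=2Vx$, where $\mathbf 1$ is the all-ones vector. The theorem therefore applies equally to maximization over $\{-1,1\}^n$, the form used in $L_1$ principal component analysis [12]. For the same reason, $f(x)$ is the weight of the cut defined by $x$ when the edge $\{i,j\}$ has weight $-(v^i,v^j)$.

Call an extreme vector *$r$-optimal* if no extreme vector within Hamming distance $r$ is better. Given $V$ and a starting extreme vector, consider the shortest monotone $r$-walk through extreme vectors to an $r$-optimal one. Let $\lambda_r(n,d)$ be the maximum of its length over all $V$ and all starts.

**Corollary 2.3** *For $d\ge3$ and $n\ge16d$,*

$$\left(\frac n{8d}\right)^{d-1}\le\lambda_1(n,d)\le2\left(\frac{3n}{d-1}\right)^{d-1}.$$

*For fixed $d\ge3$, we have $\lambda_r(n,d)=\Theta((n/r)^{d-1})$ uniformly in $1\le r\le n/(16d)$. The same bounds hold if every step must strictly improve $f$.*

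The lower bounds follow from Theorem 2.2. The upper bounds follow from (2.1) and from Theorem 5.1 below.

## 3 A slow function on a grid

Let $B\subset\mathbb Z^m$ be a box containing $\{0,\dots,N\}^m$. Fix a function $\xi$ on the coordinate values with $\xi(0)=0$ and $\xi(k+1)-\xi(k)\ge1$. Except in Theorem 4.4, we take $\xi(k)=k$.

A function on $B$ is *admissible* if it is a sum of terms of the forms

$$\psi(t_a)\qquad\text{and}\qquad\varphi(t_a)\,\xi(t_b)\quad(a\ne b),$$

where $\psi$ and $\varphi$ are arbitrary. We show in Section 4 that zonotopes realize the strict comparisons of any admissible function. A *local maximum* is a point with no better point at $\ell_1$ distance one.

For functions $g_1,\dots,g_k$ on $B$, let $\operatorname{lex}(g_1,\dots,g_k)$ denote a combination $\sum\Lambda_ig_i$, with positive integer coefficients, that orders points lexicographically by $(g_1,\dots,g_k)$. If $g_i$ is integer valued and $\max g_i-\min g_i<R_i$ for an integer $R_i$, we may take $\Lambda_i=R_{i+1}\cdots R_k$. This operation preserves admissibility.

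### The ridge

Fix integers $q,r\ge1$ and put

$$N=4(q+1)r,\qquad A=m\,\xi(N),\qquad C=A(N+1).$$

Each coordinate will act as a clock for the preceding ones. For $2\le a\le m$ write

$$s=(t_1,\dots,t_{a-1}),\qquad\sigma=\sum_{b<a}\xi(t_b),\qquad S=(a-1)\xi(N),$$

and call $h=\lfloor t_a/r\rfloor$ the *phase*. Define

$$P_a(t)=Ah-\begin{cases}0&\text{if }h\equiv0\pmod 4,\\ C(S-\sigma)&\text{if }h\equiv1\pmod 4,\\ \sigma&\text{if }h\equiv2\pmod 4,\\ C\sigma&\text{if }h\equiv3\pmod 4,\end{cases}$$

and set

$$G_1=t_1,\qquad G_a=\operatorname{lex}(P_a,G_{a-1},t_a).\tag{3.2}$$

These functions are admissible, and $G_a$ depends only on $t_1,\dots,t_a$.

In a phase $h\equiv0$, the vector $s$ climbs according to $G_{a-1}$. The next phase penalizes every $s$ other than $N\mathbf 1$. The phase after that drives $s$ back to $0$, and the fourth penalizes every $s$ other than $0$.

**Lemma 3.1** *Consider $G_a$ on $\{0,\dots,N\}^a$.*

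1. *Its only local maximum is $N\mathbf 1$.*
2. *Every monotone $r$-walk from a point with $t_a\le r$ to a point with $t_a\ge N-r$ has at least $q^a$ steps.*
3. *If $a\ge2$, every monotone $r$-walk from a point with $t_a\le N/2$ to a point with $t_a\ge N-r$ has at least $\lfloor q/2\rfloor q^{a-1}$ steps.*

**Proof.** We use induction on $a$. The case $a=1$ is clear, since $(N-2r)/r\ge q$. Let $a\ge2$.

For the first claim, the following unit steps in $s$ improve $G_a$.

- If $h\equiv0$ and $s\ne N\mathbf 1$, take a step that improves $G_{a-1}$. It leaves $P_a$ unchanged.
- If $h\equiv1$ and $s\ne N\mathbf 1$, increase a coordinate of $s$.
- If $h\equiv2$ or $3$ and $s\ne0$, decrease a coordinate of $s$.

In every remaining case with $t_a<N$, increase $t_a$. If the phase stays the same, so do $P_a$ and $G_{a-1}$. If it changes, $P_a$ grows by $A$ or by $A-S>0$. Either way $G_a$ increases. Since $t_a=N$ has phase $4(q+1)$, the only point left is $N\mathbf 1$.

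For the second claim, define the *ridge* to consist of all points in even phases, the points with $h\equiv1$ and $s=N\mathbf 1$, and the points with $h\equiv3$ and $s=0$. On the ridge $P_a\ge-S>-A$. Off the ridge $P_a\le AN-C=-A$. As $P_a$ never decreases along a monotone walk, a walk that reaches the ridge stays on it.

The phase changes by at most one per step. It is at most $1$ at the start and at least $4q+3$ at the end. Fix $k\in\{1,\dots,q\}$. The walk visits phase $4k-2$ before any larger phase, and is on the ridge from then on.

Let $j$ be the first time in phase $4k+1$, and let $i$ be the last time before $j$ in phase $4k-1$. Then $s=0$ at time $i$ and $s=N\mathbf 1$ at time $j$. Consequently $t_{a-1}\le r$ at time $i+1$, and $t_{a-1}\ge N-r$ at time $j-1$.

From time $i+1$ to time $j-1$ the phase is $4k$. There $P_a$ is constant, so $s$ performs a monotone $r$-walk for $G_{a-1}$. By induction this takes at least $q^{a-1}$ steps. The time intervals for different $k$ are disjoint, which proves the second claim.

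If the walk starts with $t_a\le N/2$, its initial phase is at most $2q+2$. The same argument applies to the $\lfloor q/2\rfloor$ values $k\le q$ with $4k-2\ge2q+2$. ■

### The entrance

A random direction will select a corner of the box. We therefore enlarge the box so that a walk from any corner has to enter $\{0,\dots,N\}^m$ near $t_m=0$.

Let $d,r,n$ be as in Theorem 2.2. Take $\xi(k)=k$ and

$$m=d-1,\qquad q=\Big\lfloor\frac n{4dr}\Big\rfloor-1\ \ge\ \frac n{8dr}.$$

Since $mN+4r+2\le dN\le n$, there is an integer $N'\ge N+2r$ for which the side lengths of

$$B=\{-2r,\dots,N'\}\times\{0,\dots,N\}^{m-1}$$

sum to $n-2$. Let $\delta(t)$ be the distance from $t_1$ to $[0,N]$. Call $t$ *inner* if $\delta(t)=0$ and *outer* if $\delta(t)>r$. All corners of $B$ are outer. Define

$$\mu(t)=\begin{cases}0&\text{if }\delta(t)=0,\\ n\,t_m+1&\text{if }1\le\delta(t)\le r,\\ t_m+2&\text{if }\delta(t)>r,\end{cases}\qquad F=\operatorname{lex}(-\mu,-\delta,G_m).\tag{3.3}$$

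Because $m\ge2$, the function $F$ is admissible. It combines $2m+1$ integer valued functions, each with values and coefficients $O(n^3)$. Its own coefficients can thus be taken to be integers of absolute value $n^{O(d)}$.

**Lemma 3.2** *The only local maximum of $F$ on $B$ is $t^*=N\mathbf 1$. Every monotone $r$-walk from an outer point to $t^*$ has at least $q^m$ steps.*

**Proof.** Suppose that $t$ is not inner. If $t_m>0$, decreasing $t_m$ lowers $\mu$. If $t_m=0$, moving $t_1$ toward $[0,N]$ lowers $\delta$ without raising $\mu$. Together with Lemma 3.1, this proves the first claim.

Along a monotone walk $\mu$ never increases, and at an outer point $\mu\le N+2\le n$. Hence any point of the walk with $1\le\delta\le r$ has $t_m=0$. The predecessor of the first inner point is such a point, so the first inner point has $t_m\le r$. From there the walk stays inner and is monotone for $G_m$. Lemma 3.1 now applies. ■

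## 4 From grids to zonotopes

### The generators

Translate $B$ to $\prod_a\{0,\dots,L_a\}$, where $\sum_aL_a=n-2$. We keep the names $F$, $t^*$, inner and outer. Taking differences of the one-variable functions in $F$ gives

$$F(t)=F(0)+\sum_{a=1}^m\sum_{i=1}^{t_a}\big(\alpha_{ai}+(\beta^{ai},t)\big),\tag{4.4}$$

with $\alpha_{ai}\in\mathbb Z$ and $\beta^{ai}\in\mathbb Z^m$ bounded in norm by some $H=n^{O(d)}$.

We write $O^*(g)$ for a number or vector of norm at most $(nH)^cg$, where $c$ is an absolute constant. Choose an integer $K\ge n^{d+1}$ so large that each of the error bounds $O^*(K^{-1})$ below is less than $n^{-d}$. This is possible with $K=n^{O(d)}$.

Let $e_1,\dots,e_m$ be the unit vectors of $\mathbb R^m$. The $n$ generators in $\mathbb R^m\times\mathbb R$ are

$$\begin{aligned}v^{ai}&=\Big(e_a+\frac{\beta^{ai}}K,\ -\frac{i-1/2}{K^2}+\frac{\alpha_{ai}}{K^3}\Big)+\rho^{ai}\qquad(1\le a\le m,\ 1\le i\le L_a),\\ v^+&=(0,K^2),\\ v^-&=-v^+-\sum_{a,i}v^{ai}.\end{aligned}\tag{4.5}$$

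The vectors $\rho^{ai}$ serve only to ensure general position. The determinant of any $d$ generators is a polynomial of degree at most $d$ in their entries. This polynomial is nonzero. Indeed, $v^+\ne0$, the selected $v^{ai}$ can take arbitrary values, and an unselected $v^{ai}$ can be used to give $v^-$ an arbitrary value.

The product of all these determinants has degree at most $d\binom nd\le n^d$. It is therefore nonzero for some choice of the entries of the $\rho^{ai}$ from $K^{-5}\{0,\dots,n^d\}$. Fix such a choice. Then $\|\rho^{ai}\|\le K^{-4}$, and $2K^5V$ is an integer matrix with entries $n^{O(d)}$. Scaling changes no comparison, so we work with (4.5).

The generators sum to zero, and hence $V(\mathbf 1-x)=-Vx$. For $t\in B$, let $\chi(t)$ be the binary vector with

$$x_+=1,\qquad x_-=0,\qquad x_{ai}=1\iff i\le t_a.$$

We call $\chi(t)$ and $\mathbf 1-\chi(t)$ the *grid vectors* with label $t$. The Hamming distance between $\chi(t)$ and $\chi(t')$ is $\|t-t'\|_1$.

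**Lemma 4.1**

1. *Every grid vector is extreme.*
2. *Every grid vector has a larger value of $f$ than every binary vector that is not a grid vector.*
3. *If $F(t)<F(t')$, then $f(\chi(t))<f(\chi(t'))$.*

**Proof.** Let $t\in B$ and $u=(t,K^2)+O^*(K^{-1})$. From (4.5),

$$(u,v^{ai})=t_a-i+\tfrac12+O^*(K^{-1}),\qquad(u,v^+)>0>(u,v^-).\tag{4.6}$$

Thus $x(u)=\chi(t)$ and $x(-u)=\mathbf 1-\chi(t)$, which proves the first claim.

For any binary vector $x$, put

$$t_a=\sum_ix_{ai},\quad\theta=\sum_{a,i}(i-\tfrac12)x_{ai},\quad\alpha=\sum_{a,i}\alpha_{ai}x_{ai},\quad\beta=\sum_{a,i}\beta^{ai}x_{ai}.$$

If $(x_+,x_-)=(1,0)$, then

$$Vx=\Big(t+\frac\beta K,\ K^2-\frac\theta{K^2}+\frac\alpha{K^3}\Big)+O^*(K^{-4}).\tag{4.7}$$

Taking the squared norm gives

$$f(x)=K^4-2D(x)+\frac2K\big(\alpha+(\beta,t)\big)+O^*(K^{-2}),\tag{4.8}$$

where

$$D(x)=\theta-\tfrac12\|t\|^2=\sum_a\Big(\sum_i i\,x_{ai}-\frac{t_a(t_a+1)}2\Big).$$

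A set of $t_a$ distinct positive integers has sum at least $t_a(t_a+1)/2$, with equality only for $\{1,\dots,t_a\}$. So $D(x)$ is a nonnegative integer that vanishes exactly when $x=\chi(t)$.

If $(x_+,x_-)=(0,0)$, then $f(x)=O^*(1)$. The other two cases follow by complementation. This proves the second claim.

For $x=\chi(t)$, equation (4.4) gives $\alpha+(\beta,t)=F(t)-F(0)$. Since $F$ is integer valued, the third claim follows from (4.8). ■

### Proof of Theorem 2.2

Property 1 and the bound on the entries were established above.

To prove property 2, let $z=Vx$ be a sink, and put $t_a=\sum_ix_{ai}$. By symmetry we may assume $x_-=0$.

Suppose first that $x_+=0$. Then $z=(t,0)+O^*(K^{-1})$, so $(z,v^{ai})=t_a+O^*(K^{-1})$. By Lemma 2.1, if $t_a\ge1$ then $x_{ai}=1$ for all $i$. Thus $t$ is a corner of $B$, and $x$ differs from $\chi(t)$ only in $x_+$. By Lemma 4.1, $\chi(t)$ is a better adjacent extreme vector, a contradiction.

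Hence $x_+=1$. Now (4.7), (4.6) and Lemma 2.1 give $x=x(z)=\chi(t)$. Unit steps in $B$ correspond to edges of $Z$, so $t$ is a local maximum of $F$. By Lemma 3.2, $t=t^*$. Conversely, Lemma 4.1 shows that the two grid vectors with label $t^*$ maximize $f$. This proves property 2.

For property 3, note that

$$v^{ai}=(e_a,0)+O^*(K^{-1}),\qquad K^{-2}v^\pm=(0,\pm1)+O^*(K^{-1}).$$

Each coordinate of a uniform unit vector $u\in\mathbb R^d$ has density at most $\sqrt d$. Therefore, outside an event of probability $O^*(K^{-1})<n^{-d}$, every $(u,v^{ai})$ has the sign of $u_a$ and $(u,v^\pm)$ has the sign of $\pm u_d$. In that case $x(u)$ is a grid vector whose label is a corner of $B$, and hence is outer.

Consider a monotone $r$-walk from this vector to a sink. By Lemma 4.1, it consists of grid vectors, and $F$ never decreases along their labels.

The walk may pass between the two copies of the grid. The distance between $\chi(t)$ and $\mathbf 1-\chi(t')$ is $n-\|t-t'\|_1$. If this is at most $r$, then $|t_1-t_1'|\ge L_1-(r-2)$. Both $t_1$ and $t_1'$ are then within $r-2$ of an end of their range, so both labels are outer.

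It follows that, from the last outer label onward, the labels form a monotone $r$-walk for $F$ ending at $t^*$. By Lemma 3.2 it has at least $q^m\ge(n/8dr)^{d-1}$ steps. ■

Restarting from new random directions does not help. With probability at least $1-1/n$, the conclusion of property 3 holds simultaneously for $n^{d-1}$ starts.

### Other starts and other norms

**Corollary 4.2** *For fixed $d\ge3$, take the zonotope constructed above with $r=1$. From a uniformly random extreme point, the shortest monotone path to a sink has expected length $\Theta(n^{d-1})$.*

**Proof.** There are at least $N^m/2=\Omega(n^{d-1})$ inner labels with $t_m\le N/2$. By (2.1) they account for a constant fraction of the extreme points. A monotone path from one of them stays inner, and part 3 of Lemma 3.1 applies. The upper bound is (2.1). ■

**Corollary 4.3** *Fix $d\ge3$ and $1<p<\infty$, and orient the edges by the $\ell_p$ norm. The shortest directed path from an extreme point to a sink again has worst case length $\Theta(n^{d-1})$.*

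**Proof.** The unit sphere of $\ell_p$ is smooth and positively curved at $d^{-1/p}\mathbf 1$. We can therefore choose linear coordinates $(y,\eta)\in\mathbb R^m\times\mathbb R$ in which the squared norm of $(y,1)$ is $1+\|y\|^2+O(\|y\|^3)$. By homogeneity, the squared norm of $(y,\eta)$ is $\eta^2+\|y\|^2+O(\|y\|^3/\eta)$ when $\eta>0$ and $\|y\|/\eta$ is small.

Use the generators (4.5) in these coordinates. Then (4.8) remains valid, with constants depending on $p$ and $d$. For large $K$, so does Lemma 4.1. The argument above gives the lower bound from any corner, and (2.1) gives the upper bound. ■

### Generators of equal length

The generators $v^\pm$ are much longer than the others, whereas the experiments in [7] use generators of essentially equal length. Long paths are forced in that setting too, if we spend two dimensions on each clock.

**Theorem 4.4** *Let $d=2m\ge4$ and $n=mR$, where $R\ge27$ is odd. There are $n$ real unit generators in $\mathbb R^d$ and an extreme point from which every monotone path to a sink has at least $(n/4d)^{d/2}$ edges.*

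**Proof.** The $R$th roots of unity generate a regular $2R$-gon centered at the origin. Place a copy in each of $m$ orthogonal planes. All extreme vectors of the product have the same value of $f$, and all other binary vectors have smaller values. We perturb this instance.

Take $r=1$ and $q=\lfloor(R-10)/4\rfloor\ge R/8$, so that $N=4(q+1)\le R-6$. Let $y_{-1},y_0,\dots,y_{R-1}$ be consecutive vertices along half of the polygon. The edges $y_i-y_{i-1}$ use each generator once, alternately adding and removing one. Choose a vector $g$ such that $\xi(k)=(g,y_k-y_0)$ has increments at least $1$.

A point $t\in B=\{-1,\dots,N+1\}^m$ labels the extreme point $(y_{t_1},\dots,y_{t_m})$. At least four edges of each half polygon come after $y_{N+1}$. Hence each plane has two *spare* generators whose variables equal $1$ throughout $B$.

Replace each generator $v$ by the normalization of $v+\varepsilon\dot v$, where $\dot v\perp v$. This equals $v+\varepsilon\dot v+O(\varepsilon^2)$. For $0\le i\le N+1$, we may thus give the $i$th edge in plane $a$ any displacement $\Delta^{ai}\in\mathbb R^d$ orthogonal to it. The normals of the two spare generators span their plane. We use their displacements to keep the point labeled $-\mathbf 1$ fixed to first order. The value of $f$ at label $t$ becomes

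$$\text{const}+2\varepsilon\sum_{a,b}\sum_{i=0}^{t_a}(\Delta^{ai}_b,y_{t_b})+O(\varepsilon^2),\tag{4.9}$$

where $\Delta^{ai}_b$ is the component of $\Delta^{ai}$ in plane $b$.

For $b\ne a$ these components are unrestricted. Taking multiples of $g$ produces any term $\varphi(t_a)\xi(t_b)$, up to functions of one variable. For $b=a$, the component is a multiple of the outer normal $\omega_i$ of the $i$th edge. Since $(\omega_i,y_i)>0$, solving a triangular system produces any function of $t_a$, up to a constant. The sum in (4.9) can therefore be any admissible function, up to a constant. Choose

$$\operatorname{lex}\big(-|\{a:t_a\in\{-1,N+1\}\}|,\ G_m\big).$$

For small $\varepsilon>0$ the labeled vectors remain extreme, and $f$ respects all strict comparisons of this function. A single flip from a label in $\{0,\dots,N\}^m$ either makes a unit step in $B$ or leads to a vector that was already worse at $\varepsilon=0$. So a monotone path from label $0$ stays in $\{0,\dots,N\}^m$ and is monotone for $G_m$. By Lemma 3.1, it needs at least $q^m\ge(n/4d)^{d/2}$ steps to reach a sink. ■

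## 5 Upper bounds

### Larger neighborhoods on the zonotope

We use Haussler's packing theorem [9]. It states that if a subset of $\{0,1\}^n$ has VC dimension at most $k$ and pairwise Hamming distances at least $r$, where $1\le r\le n$, then it has at most $\mathrm e(k+1)(2\mathrm en/r)^k$ elements.

**Theorem 5.1** *Let $d\ge2$ and $1\le r\le n$. Start at an extreme vector, and repeatedly move to a best extreme vector within distance $r$ as long as this improves $f$. This takes at most $12d\,(6n/r)^{d-1}$ steps.*

**Proof.** Let $x^0,\dots,x^k$ be the sequence. If $j\ge i+2$, then $x^j$ is better than $x^{i+1}$, so its distance from $x^i$ exceeds $r$. The terms of even index are therefore more than $k/2$ vectors with pairwise distances greater than $r$.

The extreme vectors with $x_1=1$ have VC dimension at most $d-1$. To see this, take $v^1$ and any $d$ other generators. They satisfy a nontrivial relation $\sum\kappa_jv^j=0$ with $\kappa_1\ge0$. No $u$ has $\kappa_j(u,v^j)>0$ for all $j$ with $\kappa_j\ne0$, so some pattern on the $d$ other coordinates is missing. By symmetry, the same bound holds for $x_1=0$.

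Applying Haussler's theorem to both classes gives $k/2<2\mathrm ed\,(2\mathrm en/r)^{d-1}$. ■

### Bit flipping on the whole cube

A flip algorithm need not stay among the extreme vectors, so (2.1) does not directly bound its length. Call an improving step from $x$ *greedy* if it gains at least as much as every single flip from $x$.

**Theorem 5.2** *A sequence in $\{0,1\}^n$ along which $f$ strictly increases contains at most $(2n^3+1)f_0(Z)$ greedy steps.*

**Proof.** At most $f_0(Z)$ steps start at extreme vectors. Consider a greedy step, with gain $\gamma$, from a vector $x$ that is not extreme. Put $z=Vx$, and choose an extreme vector $y$ maximizing $(z,Vy)$. Define

$$w^j=(2y_j-1)v^j,\qquad c_j=2(Vy,w^j),\qquad U=\{j:x_j\ne y_j\}.$$

The choice of $y$ gives $(z,w^j)\ge0$ for all $j$. The number $c_j$ depends only on $y$ and $j$.

Flipping $j\in U$ gains $2(z,w^j)+\|w^j\|^2\le\gamma$. In particular $\|w^j\|^2\le\gamma$. Put $w=\sum_{i\in U}w^i=Vy-z$. For $j\in U$ we obtain

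$$c_j=2(z,w^j)+2\|w^j\|^2+2\sum_{i\in U\setminus\{j\}}(w^i,w^j)\le2n\gamma.\tag{5.10}$$

Since the extreme point $Vy$ has only one preimage, $w\ne0$. Choose $j\in U$ with $c_j$ largest. The identities

$$f(y)-f(x)=2(z,w)+\|w\|^2=\sum_{i\in U}c_i-\|w\|^2$$

then give

$$0<f(y)-f(x)<n\,c_j.\tag{5.11}$$

Charge the step to the pair $(y,j)$. By (5.11), all steps charged to this pair start at values in one open interval of length $nc_j$. By (5.10), each gains at least $c_j/(2n)$. So there are at most $2n^2$ of them. There are $nf_0(Z)$ pairs, and the bound follows. ■

**Corollary 5.3** *For fixed $d\ge3$, the worst case number of steps of greedy bit flipping lies between $\Omega(n^{d-1})$ and $O(n^{d+2})$. If an improving flip is chosen uniformly at random, the worst case expected number lies between $\Omega(n^{d-1})$ and $O(n^{d+3})$. The upper bounds hold for every real matrix $V$ and every binary start.*

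**Proof.** The lower bounds follow from Theorem 2.2. The first upper bound follows from Theorem 5.2 and (2.1). The proof of that theorem allows parallel generators, and zero generators are never flipped. A random improving flip is greedy with conditional probability at least $1/n$. The expected number of steps is therefore at most $n$ times the bound of Theorem 5.2. ■

## 6 Concluding Remarks

In every fixed dimension $d\ge3$, edge following can be forced through a constant fraction of all extreme points. This can happen when every local optimum is global, and no choice of pivot rule avoids it. The short paths observed in [7] must therefore come from the distribution of the test instances. Our results concern worst case instances and do not analyze that distribution.

Two gaps remain. For greedy bit flipping on the whole cube, we have only located the exponent between $d-1$ and $d+2$. For generators of equal length in even dimension, the exponent of the shortest monotone path lies between $d/2$ and $d-1$. The long generators in (4.5) let all clocks share one extra dimension, and we do not know whether generators of equal length can do the same.
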